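\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Mb}{\bar{M}}
\algnewcommand\algorithmicinput{\textbf{Input:}}
\algnewcommand\Input{\item[\algorithmicinput]}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{\LARGE \bf
Recharging and Last-Switch Dependent Bandits:\\ UCB Algorithm and Minimax Regret
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this paper, we determine the minimax regret of bandits in which the mean reward of an arm is an unknown function of the time since it was last played. Regret is measured against the best schedule of plays. With $K$ arms, $N\le K/2$ plays per step and arbitrary reward functions, the minimax regret over $T$ steps is $\Theta(K\sqrt{T\log T})$ once $T\gtrsim (K/N)^3$. The best previous guarantee was $\tilde O(KT^{3/4})$, for $N=1$. For $T\gtrsim (K/N)^5$ the rate is the same when the functions are nondecreasing, as in recharging bandits. We also find the rate for finite recovery times and, up to logarithms, for last-switch dependent bandits. Our algorithm, \texttt{Delay-G-UCB}, adapts an episode rule designed for multi-agent graph bandits. It also applies when the plays are made by agents walking on a graph, whose diameter enters only a lower-order term.
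\end{abstract}

\section{Introduction}

In the Multi-Armed Bandit (MAB) problem, a learner repeatedly chooses among $K$ arms with unknown reward distributions and sees only the rewards of its own choices. The cost of learning is well understood: over $T$ steps the minimax regret is $\Theta(\sqrt{KT})$ \cite{moss,book}.

This theory assumes that an arm does not remember being played. Many arms do. A street is more worth cleaning after a week than after an hour, and a song is more welcome after a break. \emph{Recharging}, \emph{recovering} and \emph{delay-dependent} bandits model this by letting the mean reward depend on the time since the previous play \cite{ki,pike,cella}. \emph{Last-Switch Dependent} (LSD) bandits also let the reward decay during consecutive plays \cite{lsd,foussoul}. The optimum is then a schedule, and the learner must estimate a whole curve for every arm.

Most guarantees for these models concern a benchmark weaker than the best schedule. Examples are a constant fraction of the optimum \cite{ki,szz,pcs,foussoul}, a finite lookahead \cite{pike}, and the best ranking policy \cite{cella}. Among these results, the closest in form to ours is the $\tilde O(K\sqrt T)$ approximate regret of \cite{szz} for nondecreasing curves. When memory is bounded, methods for Markov decision processes with shared parameters \cite{restless} and for sliding-window rewards \cite{congested,tally} reach $\sqrt T$ rates, but with polynomial dependence on the memory length. For the exact optimum and unbounded memory, the best bound we know is $\tilde O(KT^{3/4})$, due to Laforgue et al.\ \cite{lsd}. To our knowledge, the optimal dependence on both $T$ and $K$ has remained open.

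We approach this question through the multi-agent graph bandit of Paschalidis, Zhang and Li \cite{pzl}, which extends \cite{graph}. There, rewards have no memory, but changing plans is costly because agents must travel. Their algorithm \texttt{Multi-G-UCB} keeps an optimistic plan until its least-sampled arm has doubled its sample count. It can then afford the worst-case cost of every transition. Arms with memory create a similar cost: after a change of plan, the first play of each arm may come at the wrong time, but all later plays are on schedule.

\noindent\textbf{Our Contributions.} We apply the doubling rule of \cite{pzl} to pairs (arm, delay). There are too many pairs to replan at every doubling, so we let the plan continue until the samples taken beyond doubling are as numerous as the cost of a transition. With $N$ plays per step, the resulting algorithm has regret $O(K\sqrt{T\log T})$. We prove a matching lower bound, which for large $T$ holds even for nondecreasing curves. If the curves are constant from delay $M$ on, the rate becomes $K\sqrt{T\log(1+NM/K)}$. For LSD bandits we obtain $\tilde\Theta(K\sqrt T)$. Exact planning is NP-hard \cite{lsd}, so these are statistical results. With an approximate planner the method runs in polynomial time, and it improves the $T^{2/3}$ approximate regret of \cite{pcs} to $\sqrt T$ up to logarithms.

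Section \ref{sec:form} defines the model, Section \ref{sec:alg} gives the algorithm, and Section \ref{sec:main} states the results and outlines the analysis. Complete proofs are in the Appendix. We report no simulations.

\section{Problem Formulation}\label{sec:form}

\subsection{Delay-Dependent Bandit}

Let $G$ be a connected undirected graph with self-loops on $K\ge2$ nodes, with diameter $D$. The nodes are the arms. There are $N\le K$ agents, and a \emph{configuration} lists their positions. A \emph{schedule} $\sigma=(x_1,\dots,x_T)$ is a sequence of configurations in which every agent moves along an edge at each step. A node is \emph{visited} at time $t$ if at least one agent is on it.

The \emph{delay} of a visit is the time since the previous visit to that node. Every node is treated as visited at time $0$; other conventions affect only the first visit to each node. Given a known \emph{recovery time} $M\in\{1,2,\dots,\infty\}$, the \emph{type} of a visit to $k$ is
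\begin{equation*}
z=(k,\tau),\qquad \tau=\min\{\text{delay},M\}.
\end{equation*}
Each visit yields one observed reward, drawn independently from an unknown distribution on $[0,1]$ that depends only on its type. We write $\mu(z)=\mu_k(\tau)$ for the mean. For $M=\infty$ nothing is assumed about the curves $\mu_k$. We call an instance \emph{recharging} if every $\mu_k$ is nondecreasing.

Let $n_\sigma(z)$ be the number of visits of type $z$ in $\sigma$. The value of $\sigma$ under a table $U$ is $W_U(\sigma):=\sum_z n_\sigma(z)U(z)$. Let $\sigma^*$ maximize $W_\mu$ among schedules that the agents can follow from their starting positions. The regret is
\begin{equation*}
\mathcal R_T:=W_\mu(\sigma^*)-\E[\text{total reward of the learner}].
\end{equation*}
Types are determined by the schedule, so no adaptive policy earns more than $W_\mu(\sigma^*)$ in expectation.

The models in the Introduction correspond to the complete graph, where the learner plays any nonempty set of at most $N$ arms. Our results for that graph also hold if exactly $N$ distinct arms are required, or if the empty set is allowed.

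In the \emph{LSD bandit} \cite{lsd}, the graph is complete and $M=\infty$. A \emph{stay} is a maximal run of consecutive visits to an arm. Its first visit has mean $\mu_k(\tau)$ as above. The $j$-th further visit has a distribution depending on $(k,j)$, with a mean $\nu_k(j)$ that is nonincreasing in $j$. Taking $\nu_k\equiv\mu_k(1)$ recovers the delay-dependent bandit.

Logarithms are natural unless marked, and $\log^+=\max\{\log,0\}$. The symbols $c$, $C$, $\lesssim$ and $O(\cdot)$ involve only universal constants.

\subsection{Examples}

\subsubsection{Street Cleaning}
A fleet of $N$ robots serves $K$ blocks of a road network. The litter collected from a block depends on how long the block was left alone, through an accumulation curve that the fleet must learn. This is a recharging instance on a sparse graph.

\subsubsection{Recommendation}
A service features $N$ of $K$ genres each day. Interest fades while a genre is shown repeatedly and returns after a pause, possibly with weekly peaks. This is an LSD instance whose curves $\mu_k$ need not be monotone.

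\section{Delay-Dependent Bandit Learning}\label{sec:alg}

We describe the indices and the episode rule in Section \ref{sub:alg}, the planning step in Section \ref{sub:plan}, and the start of the algorithm in Section \ref{sub:init}.

\subsection{Algorithm}\label{sub:alg}

Define
\begin{gather*}
\Mb:=\min\{M,\lceil\sqrt T\rceil\},\qquad \Lambda:=\log(1+N\Mb/K),\\
B:=ND+\min\{K,NM\}.
\end{gather*}
The quantity $B$ bounds the cost of joining a schedule midway. A type is \emph{tracked} if $\tau\le\Mb$. Visits of other types are too rare to matter, and we give them index $0$.

Every schedule obeys two budgets. The delays of each node sum to at most $T$, and there are at most $NT$ visits. Hence
\begin{equation}\label{eq:budget}
\sum_{z=(k,\tau)} n_\sigma(z)\,(\tau+K/N)\le 2KT .
\end{equation}
Long delays therefore need less accurate estimates. We give each tracked type the \emph{tolerance}
\begin{equation}\label{eq:tol}
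u(k,\tau):=(\tau+K/N)\sqrt{\Lambda/T}.
\end{equation}

Time is divided into episodes. Suppose a tracked type $z$ has $n=n_e(z)$ samples with average $\hat\mu$ when episode $e$ begins. Its Upper Confidence Bound (UCB) index is $1$ if $n=0$, and otherwise
\begin{equation}\label{eq:index}
U_e(z):=\min\Bigl\{1,\ \hat\mu+\sqrt{\tfrac1n\log^+\tfrac{1}{n\,u(z)^2}}\Bigr\}.
\end{equation}
This is the MOSS index \cite{moss} with unequal tolerances, as in \cite{pareto}.

In episode $e$, the first $n_e(z)$ visits of a tracked type $z$ are \emph{regular}. These are the visits that double its count. Any further visit of that type is \emph{surplus}. In these terms, \texttt{Multi-G-UCB} replans as soon as a surplus is about to occur, and so do the earlier methods of \cite{ucycle,ucrl}. With $K\sqrt T$ tracked types, that rule would only bound the transition cost by $O(BK\sqrt T\log T)$. We instead end an episode when it has accumulated $B$ surplus visits. Algorithm \ref{alg:main} gives the pseudocode.

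\begin{algorithm}[hbt]
\caption{\texttt{Delay-G-UCB}}\label{alg:main}
\begin{algorithmic}[1]
\Input The graph $G$ and the parameters $N$, $M$, $T$.
\For{$e=1,2,\dots$ until $T$ steps have passed}
\State Compute the table $U_e$ from all samples so far.
\State Find a schedule $\sigma_e$ of length $T$ that maximizes $W_{U_e}$, with any first configuration.
\State Follow \texttt{Rotate}$(\sigma_e,U_e)$. Stop after the first step at which the episode has at least $B$ surplus visits.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Offline Planning}\label{sub:plan}

The schedule $\sigma_e$ can be found by dynamic programming over configurations and delay vectors. Only part of it will be executed, and the length of that part is decided by the stopping rule. We therefore start at a point from which every initial segment earns at least the average rate (Algorithm \ref{alg:rot}). Visits made while traveling are recorded like all others.

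\begin{algorithm}[hbt]
\caption{\texttt{Rotate}}\label{alg:rot}
\begin{algorithmic}[1]
\Input A schedule $\sigma=(x_1,\dots,x_T)$ and a table $U$.
\State Let $v_t$ be the contribution of step $t$ to $W_U(\sigma)$.
\State Choose $s\in\{1,\dots,T\}$ minimizing $\sum_{t<s}(v_t-W_U(\sigma)/T)$.
\State Travel to $x_s$ along shortest paths and follow $x_s,\dots,x_T$.
\State Travel to $x_1$ and follow $x_1,\dots,x_{s-1}$.
\end{algorithmic}
\end{algorithm}

\subsection{Initialization}\label{sub:init}

There is no separate initialization phase. For $M=\infty$, sampling every tracked delay of even one node would take at least $T/2$ steps. Unseen types start with index $1$, and their visits count as surplus.

\section{Main Results}\label{sec:main}

\begin{theorem}[Regret of \texttt{Delay-G-UCB}]\label{th:up}
For every graph, every recovery time $M\le\infty$ and every $T\ge3$,
\begin{equation*}
\mathcal R_T\le C\bigl(K\sqrt{T\Lambda}+\Gamma\bigr),
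\end{equation*}
where $\Gamma$ is the smallest of $BKM\log T$, $\sqrt{BKT\log T}$ and $\sqrt{BKT\log(BK\log T)}$.
\end{theorem}

\begin{theorem}[Lower Bounds]\label{th:low}
For every learner, each of the following holds on some instance with Bernoulli rewards.

(i) On the complete graph with $K\ge2N$ and $\Mb\ge32$,
\begin{equation*}
\mathcal R_T\ge c\min\{NT,\ K\sqrt{T\Lambda}\}.
\end{equation*}

(ii) On the complete graph with $K\ge2N$, $M=\infty$ and $T\ge C(K/N)^5$, the instance can be taken recharging, and $\mathcal R_T\ge cK\sqrt{T\log T}$.

(iii) Let $N=1$, $K\ge3$, $M=\infty$ and $T\ge CK^7$. If $G$ has a spanning tree with $K_0$ leaves, then $\mathcal R_T\ge cK_0\sqrt{T\log T}$.
\end{theorem}

\begin{theorem}[LSD Bandits]\label{th:lsd}
For $K\ge2N$ and $T\ge3$, there is an algorithm with $\mathcal R_T\le CK\sqrt T\log^2T$ on every LSD instance.
\end{theorem}

On the complete graph $B\le2K$, so Theorem \ref{th:up} gives $O(K\sqrt{T\log T})$ for all $T\ge3$. When $M=\infty$ and $T\ge C(K/N)^3$ we have $\Lambda=\Theta(\log T)$. For $K\ge 2N$ the minimax regret is then
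\begin{equation*}
\Theta\bigl(K\sqrt{T\log T}\bigr).
\end{equation*}
In particular, the regret is linear in $K$, does not depend on $N$, and cannot be $O(\sqrt T)$ even for two arms. By part (ii), monotonicity does not help at long horizons. For fixed finite $M\ge32$ we have $\Gamma=O(BKM\log T)$, so the rate for large $T$ is $\Theta(K\sqrt{T\log(1+NM/K)})$. In the whole range of part (i), the two bounds are within a factor $O(\sqrt{\log T})$. Since LSD bandits contain delay-dependent bandits, Theorem \ref{th:lsd} is tight up to logarithms.

On any fixed graph, $\Gamma=o(K\sqrt{T\Lambda})$ as $T\to\infty$. For one agent, $B\le2K$ on every graph. A connected simple graph of minimum degree three has a spanning tree with at least $K/4$ leaves \cite{leaves}, so by part (iii) the rate $K\sqrt{T\log T}$ is optimal on all such graphs.

\hfill

\textit{Proof Ideas.} The first three steps give Theorem \ref{th:up}, and the fourth gives Theorem \ref{th:low}.

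\textbf{Step 1: Cost of an Episode.} Travel costs $O(ND)$. After that, only the first visit to a node can have the wrong delay, an observation also used in \cite{lsd}. The rotation ensures that stopping early costs nothing more, and the surplus visits cost $O(B)$.

\textbf{Step 2: Number of Episodes.} Types with short delays are few, and each can double only $O(\log T)$ times. A type with a long delay $\tau$ contributes about $L/\tau$ surplus visits in total to episodes of length at most $L$. These facts bound the total cost of replanning.

\textbf{Step 3: Estimation Error.} Errors below the tolerances cost $O(K\sqrt{T\Lambda})$ by (\ref{eq:budget}). On regular visits, larger errors cost $O(1/u(z))$ per type. The sum of $1/u(z)$ is harmonic and has the same order.

\textbf{Step 4: Hard Instances.} Hide a bonus $\epsilon\tau$ at one delay $\tau$ of an arm. It is worth $\epsilon$ per step whatever $\tau$ is. Testing a given $\tau$ takes about $1/(\epsilon\tau)^2$ samples, hence $1/(\epsilon^2\tau)$ steps. Testing all delays takes about $\epsilon^{-2}\log T$ steps, which exceeds $T$ when $\epsilon$ is a small multiple of $\sqrt{\log (T)/T}$. The best schedule collects such bonuses from $\Omega(K)$ arms at once.

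\hfill

Steps 1 and 2 do not require $\sigma_e$ to be optimal, which gives the following.

\begin{corollary}[Approximate Planning]\label{cor}
Suppose a planner returns a schedule with $W_U\ge\alpha\max_\sigma W_U(\sigma)-\beta$ for every table $U$ with entries in $[0,1]$ that is nondecreasing in $\tau$. On recharging instances, a variant of \texttt{Delay-G-UCB} using this planner has expected reward at least
\begin{equation*}
\alpha W_\mu(\sigma^*)-\beta-C\bigl(K\sqrt{T\Lambda\log(KT)}+\Gamma\bigr).
\end{equation*}
\end{corollary}

When at most $N$ arms may be played per step, the polynomial-time planner of \cite{pcs} achieves $\alpha=1-1/e$ and $\beta=O(NM)$ in expectation. The proof shows that a guarantee in expectation is enough.

\section{CONCLUSIONS AND FUTURE WORK}

We have determined the minimax regret of delay-dependent and recharging bandits up to constants at long horizons, and that of LSD bandits up to logarithms. Three questions remain. Our hard instances are not concave, so the optimal dependence on $K$ for the concave curves of \cite{ki} is unresolved. Monotonicity may help at horizons below those of Theorem \ref{th:low}(ii). Finally, on graphs such as paths, whose spanning trees have few leaves, our bounds differ in their dependence on $K$.

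\section*{APPENDIX}
\section*{PROOF OF THEOREM \ref{th:up}}

Let $E$ be the number of episodes and $\ell_e$ the length of episode $e$. The first two lemmas hold on every run, for any tables with entries in $[0,1]$ and any schedules $\sigma_e$.

\begin{lemma}[Number of episodes]\label{lem:ep}
We have $B(E-1)\le C\Gamma+K\Mb$.
\end{lemma}
\begin{proof}
Fix an integer $\tau_0\in[0,\Mb]$ and a real $L>0$, and let $h=\sum_{\tau_0<\tau\le\Mb}1/\tau$. Each of the first $E-1$ episodes has at least $B$ surplus visits. We divide these episodes into three classes.

The first class contains those with a surplus visit of a type with $\tau\le\tau_0$. Such an episode raises the count of that type from $n$ to at least $2n+1$. Counts never exceed $T$, so there are at most $K\tau_0\log_2(T+1)$ such episodes.

The second class contains the episodes longer than $L$. There are at most $T/L$ of them.

The third class contains the rest. Fix $z=(k,\tau)$, and let $e$ be the last episode of this class with a surplus visit of type $z$, if there is one. Suppose $e$ has $v$ visits of type $z$. They are at least $\tau$ steps apart, so $v\le L/\tau+1$. Exactly $v-n_e(z)$ of them are surplus, and all earlier surplus visits of type $z$ are counted in $n_e(z)$. Thus $z$ contributes at most $v$ surplus visits to the whole class. Summing over types, the class has at most $K(Lh+\Mb)/B$ episodes.

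Optimizing over $L$ gives
\begin{equation*}
B(E-1)\le BK\tau_0\log_2(T+1)+2\sqrt{BKTh}+K\Mb .
\end{equation*}
The choices $\tau_0=\Mb$ and $\tau_0=0$ give the first two expressions for $\Gamma$. For the third, take $\tau_0=\min\{\Mb,\lfloor\sqrt{T/(BK)}/\log T\rfloor\}$. The first term is then $O(\sqrt{BKT})$. Either $h=0$, or
\begin{equation*}
h\le1+\log\frac{\Mb}{\tau_0+1}\le1+\log\bigl(2\sqrt{BK}\log T\bigr),
\end{equation*}
which completes the proof.
\end{proof}

\begin{lemma}[Value of an episode]\label{lem:val}
The sum of $U_e(z)$ over the visits actually made in episode $e$ is at least $\frac{\ell_e}{T}W_{U_e}(\sigma_e)-2B$.
\end{lemma}
\begin{proof}
Write $W=W_{U_e}(\sigma_e)\le NT$. The numbers $v_t-W/T$ sum to zero, and $s$ minimizes their partial sums. Hence, for every $j\le T$, the first $j$ steps in cyclic order from $s$ have planned value at least $jW/T$.

The episode consists of at most two runs of consecutive steps of $\sigma_e$, and at most $2D$ travel steps. The planned value of the runs is therefore at least $\ell_eW/T-2ND$.

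A visit in a run has its planned type if the node was visited earlier in that run. The first visit to a node also has its planned type if it occurs at step $M$ of the run or later, because then the planned and actual delays are both at least $M$. At most $\min\{K,NM\}$ visits per run remain, and each loses at most $1$.
\end{proof}

The next lemma follows the usual analysis of MOSS \cite[Ch.~9]{book}. We need $w=1$ here, and general $w$ for Theorem \ref{th:lsd}.

\begin{lemma}[Indices]\label{lem:ind}
Let $X_1,X_2,\dots$ be i.i.d.\ with mean $\mu$, each a sum of $w$ independent $[0,1]$-valued variables. Let $\hat\mu_n$ be the average of the first $n$. For $u>0$, put $U^{(0)}=w$ and
\begin{equation*}
U^{(n)}=\min\Bigl\{w,\ \hat\mu_n+\sqrt{\tfrac wn\log^+\tfrac{w}{nu^2}}\Bigr\}.
\end{equation*}
Define
\begin{align*}
Y&:=\sup_{n\ge0}\,(\mu-U^{(n)})_+,\\
Z&:=\sum_{i\ge1}\Bigl(\sup_{n\ge i/2}U^{(n)}-\mu-u\Bigr)_+ .
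\end{align*}
Then $\E Y\le3u$ and $\E Z\le7w/u$.
\end{lemma}
\begin{proof}
Let $\xi_n=(\hat\mu_n-\mu)/\sqrt w$, $v=u/\sqrt w$ and $b_n=\sqrt{n^{-1}\log^+(1/(nv^2))}$. The sequence $b_n$ is nonincreasing. For $x>0$, Hoeffding's lemma shows that $\exp(4xn\xi_n-2nx^2)$ is a supermartingale. Ville's inequality gives
\begin{equation}\label{eq:ville}
\Prob(\exists n\ge j:\ \xi_n\ge x)\le e^{-2jx^2},
\end{equation}
and the same holds for $-\xi_n$.

Apply (\ref{eq:ville}) on each range $2^j\le n<2^{j+1}$, with threshold $x+b_{2^{j+1}}$. Since $\exp(-nb_n^2)\le nv^2$,
\begin{align*}
\Prob(Y>x\sqrt w)&\le v^2\sum_{j\ge0}2^{j+1}e^{-2^{j+1}x^2}\\
&\le2v^2\int_0^\infty e^{-yx^2}dy=\frac{2v^2}{x^2}.
\end{align*}
Integrating $\min\{1,2v^2/x^2\}$ gives $\E Y\le2\sqrt2\,u$.

For $Z$, we have
\begin{equation*}
\frac{Z}{\sqrt w}\le2\sum_{n\ge1}b_n+\sum_{i\ge1}\Bigl(\sup_{n\ge i/2}\xi_n-v\Bigr)_+ .
\end{equation*}
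Here $\sum_nb_n\le v^{-1}\int_0^1\sqrt{\log(1/y)/y}\,dy=\sqrt{2\pi}/v$. By (\ref{eq:ville}), the second sum has mean at most $\int_v^\infty\sum_{i\ge1}e^{-ix^2}dx\le\int_v^\infty x^{-2}dx=1/v$. So $\E Z\le7\sqrt w/v=7w/u$.
\end{proof}

\hfill

We now prove the theorem. Draw in advance an i.i.d.\ sequence of rewards for each type, and let the $i$-th visit of that type receive the $i$-th entry. For tracked $z$, let $Y(z)$ and $Z(z)$ be the variables of Lemma \ref{lem:ind} with tolerance $u(z)$. Let $\hat\sigma$ be the schedule that the learner actually follows. All sums over $z$ below are over tracked types.

Any schedule has at most $Q$ untracked visits, where $Q=K\sqrt T$ if $M>\Mb$ and $Q=0$ otherwise. By the choice of $\sigma_e$,
\begin{equation*}
W_{U_e}(\sigma_e)\ge W_{U_e}(\sigma^*)\ge W_\mu(\sigma^*)-\sum_zn_{\sigma^*}(z)Y(z)-Q .
\end{equation*}
The right side does not depend on $e$, and $\sum_e\ell_e=T$. By Lemma \ref{lem:val}, the indices of all the learner's visits sum to at least
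\begin{equation}\label{eq:a}
W_\mu(\sigma^*)-\sum_zn_{\sigma^*}(z)Y(z)-Q-2BE .
\end{equation}

Next we bound how far these indices exceed the true means. Untracked visits have index $0$. An episode has at most $B+N\le2B$ surplus visits, each with excess at most $1$. If the $i$-th visit of type $z$ is regular and lies in episode $e$, then $n_e(z)\ge i/2$. The total excess is therefore at most
\begin{equation}\label{eq:b}
2BE+\sum_z\bigl(n_{\hat\sigma}(z)u(z)+Z(z)\bigr).
\end{equation}

By (\ref{eq:budget}) and (\ref{eq:tol}), every schedule has $\sum_zn_\sigma(z)u(z)\le2K\sqrt{T\Lambda}$. Also $\sum_{\tau=1}^{\Mb}(\tau+K/N)^{-1}\le\Lambda$, so $\sum_z1/u(z)\le K\sqrt{T\Lambda}$. The learner's expected reward is $\E W_\mu(\hat\sigma)$. Subtracting (\ref{eq:b}) from (\ref{eq:a}) and applying Lemmas \ref{lem:ep} and \ref{lem:ind} yields
\begin{equation}\label{eq:c}
\mathcal R_T\le15K\sqrt{T\Lambda}+C\Gamma+Q+4K\Mb+4B .
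\end{equation}

It remains to absorb the last three terms. Since $\mathcal R_T\le NT$, we may assume that $K\sqrt{T\Lambda}<NT/2$ and $\Gamma<NT$. We have $\Gamma\ge\min\{B,\sqrt{BKT}\}\ge\min\{B,KT\}$, so $B\le\Gamma$.

If $N\Mb\ge K$, then $\Lambda\ge\log2$, and both $Q$ and $K\Mb$ are at most $2K\sqrt T\lesssim K\sqrt{T\Lambda}$.

If $N\Mb<K$, then $\Lambda\ge N\Mb/(2K)$, so $K\sqrt{T\Lambda}\ge\sqrt{K\Mb\cdot NT/2}$. Our assumption gives $K\Mb<NT/2$, and hence $K\Mb\le K\sqrt{T\Lambda}$. It also gives $\Mb^2<K\Mb/N<T$. Thus $\Mb=M$ and $Q=0$. This proves Theorem \ref{th:up}.

\section*{PROOF OF THEOREM \ref{th:low}}

We draw an instance at random and bound the average regret from below. We begin with the complete graph.

\textit{The instance.} Reserve $N$ \emph{filler} arms, and call the other $K_0=K-N\ge K/2$ arms \emph{candidates}. Take integers $a\ge16$ and $b$ with $2a\le b\le\min\{M,T/2\}$, and put
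\begin{gather*}
h=\sum_{\tau=a}^b\frac1\tau\ge\frac12,\qquad p=\min\Bigl\{\frac12,\frac{Na}{8K}\Bigr\},\\
\epsilon=\min\Bigl\{\frac1{8b},\ \frac1{128}\sqrt{\frac{h}{pT}}\Bigr\}.
\end{gather*}
We require that $p=1/2$ or $b\le3a$.

Independently, each candidate is \emph{special} with probability $p$. A special candidate $k$ draws $\tau_k\in\{a,\dots,b\}$, taking the value $\tau$ with probability $1/(\tau h)$. All rewards are Bernoulli with mean $1/2$, except that the type $(k,\tau_k)$ has mean $1/2+\epsilon\tau_k$. We call $\epsilon\tau_k$ the \emph{bonus}. Apart from bonuses, no schedule earns more than $NT/2$.

\textit{A good schedule.} We use random phases, as in the interleaved schedules of \cite{ki,pcs}. Each special arm chooses a uniform residue modulo $\tau_k$ and \emph{requests} all times in that class. If a time has at most $N$ requests, we serve them all. Otherwise we serve none. The remaining plays go to distinct fillers, so this schedule earns $NT/2$ plus its bonuses.

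Condition on the delay $\tau$ and the residue of a special arm. At any time, the expected number of requests from other arms is at most $Kp/a\le N/8$. By Markov's inequality, each request of our arm is refused with probability at most $1/8$. For $\tau<t\le T$, the arm requests both $t-\tau$ and $t$ with probability $1/\tau$. Both are then served with probability at least $3/4$, which earns the bonus. The expected total bonus is therefore at least
\begin{equation}\label{eq:good}
K_0p\cdot\tfrac34\,\epsilon\,(T-b)\ge\tfrac38K_0p\epsilon T .
\end{equation}

\textit{The learner.} Let $\E_{k,\tau}$ denote expectation given that $k$ is special with delay $\tau$. Let $\E_{k,0}$ denote expectation given that $k$ is not special. Let $n(k,\tau)\le T/\tau$ be the learner's number of visits of that type, and put $m(k,\tau)=\E_{k,0}\,n(k,\tau)$. Sums below run over candidates $k$ and over $a\le\tau\le b$. The learner's expected bonus is
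\begin{equation}\label{eq:learn}
\frac{p\epsilon}{h}\sum_{k,\tau}\E_{k,\tau}\,n(k,\tau).
\end{equation}

The delays of each arm sum to at most $T$, so $\sum\tau\,m(k,\tau)\le K_0T$. In particular, $\sum m(k,\tau)\le K_0T/a\le hK_0T/8$. We claim also that
\begin{equation}\label{eq:m}
\sum_{k,\tau}\tau\,m(k,\tau)\le96\,pK_0T .
\end{equation}
This is immediate if $p=1/2$. Otherwise $b\le3a$. Each arm is not special with probability at least $1/2$, so $m(k,\tau)\le2\E\,n(k,\tau)$. The left side of (\ref{eq:m}) is then at most $2bNT\le48pKT\le96pK_0T$.

For Bernoulli means $x,y\in[1/2,3/4]$, the relative entropy is at most $\frac{16}{3}(x-y)^2$. The laws behind $\E_{k,0}$ and $\E_{k,\tau}$ differ only in the rewards of one type. By the chain rule \cite[Lemma 15.1]{book}, applied conditionally on the curves of the other arms, their relative entropy is at most $\frac{16}{3}\epsilon^2\tau^2m(k,\tau)$. Pinsker's inequality gives
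\begin{equation*}
\E_{k,\tau}\,n(k,\tau)\le m(k,\tau)+\epsilon T\sqrt{8m(k,\tau)/3}.
\end{equation*}
By Cauchy--Schwarz and (\ref{eq:m}), $\sum\sqrt{m(k,\tau)}\le K_0\sqrt{96phT}$. Hence
\begin{equation*}
\sum_{k,\tau}\E_{k,\tau}\,n(k,\tau)\le\frac{hK_0T}{8}+16\epsilon K_0T\sqrt{phT}\le\frac{hK_0T}{4}.
\end{equation*}
So (\ref{eq:learn}) is at most $K_0p\epsilon T/4$. Comparing with (\ref{eq:good}), some instance has
\begin{equation}\label{eq:low}
\mathcal R_T\ge K_0p\epsilon T/8 .
\end{equation}

\textit{Part (i).} Let $x=N\Mb/K$. If $x\le64$, take $b=\Mb$ and $a=\lfloor b/2\rfloor$. Then $b\le3a$ and $p\ge x/128$. So (\ref{eq:low}) is at least $c\min\{NT,K\sqrt{xT}\}$, and $x\ge\Lambda$.

If $x>64$, take $a=\lceil8K/N\rceil$, so that $p=1/2$. Let $y=\Mb/a\ge x/9$ and $b=\lceil a\sqrt y\rceil$. Then $2a\le b\le\Mb$ and $\frac12\log y\le h\le\log y$, so $h\gtrsim\Lambda$. Moreover, $b^2h\le4a^2y\log y\le4\Mb^2\le16T$. Hence $\epsilon\ge\sqrt{h/T}/128$, and (\ref{eq:low}) is at least $cK\sqrt{T\Lambda}$.

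\textit{Part (ii).} Take $a=\lceil8K/N\rceil\le9T^{1/5}$ and $b=\lceil T^{2/9}\rceil$. For $C$ large, we have $p=1/2$, $h=\Theta(\log T)$, $\epsilon=\Theta(\sqrt{\log(T)/T})$ and $200\epsilon b^2\le1/8$.

Let $g=\epsilon b$ and $J=200b$, and add $g\min\{\tau,J\}$ to the curve of every candidate. The slope $g$ is at least the bonus, so all curves are now nondecreasing. All means stay in $[1/2,3/4]$, so the bound on the learner's bonus is unchanged. From the added term, any schedule earns at most $gT$ per candidate.

We modify the good schedule so that it earns nearly this much. A \emph{sweep} takes $r=\lceil K_0/N\rceil\le b$ steps and visits every candidate once in a fixed order, with spare plays going to fillers. Overwrite the schedule with sweeps ending at times $T,T-J,T-2J,\dots$, discarding any part before time $1$. Every delay of a candidate is now at most $J$, and its last visit is after time $T-r$. The added term thus yields at least $g(T-r)\ge gT-\epsilon b^2$ per candidate.

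A bonus at time $t$ is lost only if $[t-\tau_k,t]$ meets a sweep. For each sweep this concerns at most $2b$ values of $t$, so the expected loss is at most $2b\epsilon$ per special arm. The total loss is at most
\begin{equation*}
2K_0pb\epsilon\,(T/J+1)+K_0\epsilon b^2\le K_0p\epsilon T/16
\end{equation*}
for $C$ large. Half of the bound (\ref{eq:low}) remains, which is at least $cK\sqrt{T\log T}$.

\textit{Part (iii).} Let the candidates be the $K_0$ leaves of the spanning tree, and the fillers its internal nodes. Take $a=24K^2$ and $b=\lceil T^{1/3}\rceil$, so that $p=1/2$. For $C$ large, $h=\Theta(\log T)$ and $\epsilon=\Theta(\sqrt{\log(T)/T})$. When $p=1/2$, the bound on the learner uses neither the graph nor $K_0\ge K/2$.

For the good schedule, serve a request at time $t$ if $t>K$ and no other arm requests a time within distance $K$ of $t$. Between served requests the agent moves and waits on internal nodes. This is possible because they form a connected subtree adjacent to every leaf. A request after time $K$ is refused with probability at most $K(2K+1)p/a\le1/8$. Since $T-b-K\ge T/2$, the final bound in (\ref{eq:good}) still holds, and so does (\ref{eq:low}). This proves Theorem \ref{th:low}.

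\section*{PROOF OF THEOREM \ref{th:lsd}}

Here we use episodes of fixed length, as in \cite{lsd}, and apply the regular/surplus distinction only in the analysis. Let $L=\lceil\sqrt T\rceil$ and $\lambda=1+\lfloor\log_2L\rfloor$. A \emph{plan} is a schedule of length $L$, considered with no earlier history.

\textit{Features.} We group the visits of a plan into \emph{features}, each with a size $w$ and a length $s$. The first visit to each arm is ignored. The first visit of any later stay, with delay $\tau$, forms the feature $(k,\tau)$, with $w=1$ and $s=\tau$.

Suppose a stay has $j$ further visits. The binary expansion of $j$ splits $\{1,\dots,j\}$ into at most $\lambda$ intervals of the form $I=\{2^i(r-1)+1,\dots,2^ir\}$. The visits indexed by $I$ form the feature $(k,I)$, with $w=|I|$ and $s=\max I$.

A sample of a feature is the total reward of its visits. For a plan $\sigma$, let $n_\sigma(z)$ count the occurrences of feature $z$, and define $W_U(\sigma)$ as before. Then $W_\mu(\sigma)$ is the mean reward of all visits that are not ignored. Summing over all possible features, we have
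\begin{gather}
n_\sigma(z)\le L/s(z),\qquad\sum_zn_\sigma(z)s(z)\le2\lambda KL,\label{eq:f1}\\
\sum_z w(z)/s(z)\le2K\lambda^2.\label{eq:f2}
\end{gather}
Indeed, the gaps of an arm are disjoint, as are its stays, and each stay has at most $\lambda$ intervals. This gives (\ref{eq:f1}). For (\ref{eq:f2}), the delays of an arm contribute $\sum_{\tau\le L}1/\tau\le\lambda$. Each of the at most $\lambda$ interval sizes contributes $\sum_{r\le L}1/r\le\lambda$.

\textit{Algorithm.} Run $E=\lfloor T/(L+1)\rfloor$ episodes, and play arbitrarily afterwards. In episode $e$, give each feature the index of Lemma \ref{lem:ind} with tolerance $u(z)=s(z)/\sqrt T$. Choose a plan $\sigma_e$ maximizing $W_{U_e}$. Play one step on arms outside the first configuration of $\sigma_e$, which is possible since $K\ge2N$. Then play $\sigma_e$ in full.

The extra step ensures that every stay of the plan starts afresh. So the episode earns at least $W_\mu(\sigma_e)$ in expectation. The features are fixed before their rewards are drawn, so the samples of each feature can again be read from an i.i.d.\ sequence.

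\textit{Benchmark.} Let $\sigma^\circ$ be a plan maximizing $W_\mu$. Cut the optimal schedule into $\lceil T/L\rceil$ plans, extending the last one if needed. In each piece, the ignored visits earn at most $K$. Restarting a stay at a cut does not lower the means of its later visits, because $\nu_k$ is nonincreasing. The optimal reward is therefore at most $\lceil T/L\rceil(W_\mu(\sigma^\circ)+K)$. Since $\lceil T/L\rceil-E\le3$ and $W_\mu(\sigma^\circ)\le NL$, this is at most $E\,W_\mu(\sigma^\circ)+CK\sqrt T$.

\textit{Regret.} Define regular and surplus occurrences of a feature as before. By (\ref{eq:f1}) and the argument for the third class in Lemma \ref{lem:ep}, feature $z$ has at most $L/s(z)$ surplus occurrences in total. Each overestimates its mean by at most $w(z)$. As in (\ref{eq:a}) and (\ref{eq:b}),
\begin{multline*}
\sum_{e}\bigl(W_\mu(\sigma^\circ)-W_\mu(\sigma_e)\bigr)\le E\sum_zn_{\sigma^\circ}(z)Y(z)\\
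+\sum_{e,z}n_{\sigma_e}(z)u(z)+\sum_zZ(z)+L\sum_z\frac{w(z)}{s(z)}.
\end{multline*}
Apply Lemma \ref{lem:ind}, (\ref{eq:f1}), (\ref{eq:f2}) and $EL\le T$. The expectation of the right side is at most
\begin{equation*}
(6\lambda+2\lambda+14\lambda^2+4\lambda^2)K\sqrt T\le CK\sqrt T\log^2T .
\end{equation*}
This proves Theorem \ref{th:lsd}.

\section*{PROOF OF COROLLARY \ref{cor}}

Let $r_n=\sqrt{2\log(KT)/n}$. Define $U_e(k,\tau)$ as the minimum of $1$ and of the values $\hat\mu(k,\tau')+r_{n_e(k,\tau')}$ over sampled types with $\tau\le\tau'\le\Mb$. This table is nondecreasing in $\tau$ and equals $1$ on untracked types. Run Algorithm \ref{alg:main} with this table and the given planner.

By Hoeffding's inequality, with probability at least $1-2/(NT)$, the average of the first $n$ samples of each tracked type is within $r_n$ of its mean for all $n\le T$. The failure event costs at most $2$. Outside it, monotonicity gives $U_e\ge\mu$, and $U_e(z)\le\mu(z)+2r_{n_e(z)}$ for sampled tracked types.

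By Lemma \ref{lem:val}, the indices of the learner's visits sum to at least $\alpha W_\mu(\sigma^*)-\beta-2BE$. Surplus and untracked visits overestimate their means by at most $2BE+Q$ in total. Regular visits do so by at most
\begin{equation*}
8\sqrt{\log(KT)}\sum_z\sqrt{n_{\hat\sigma}(z)}\le8K\sqrt{2T\Lambda\log(KT)},
\end{equation*}
where we used Cauchy--Schwarz and (\ref{eq:budget}). Lemma \ref{lem:ep} and the argument after (\ref{eq:c}) give the stated bound.

Finally, suppose the planner's guarantee holds only in expectation. Since $0\le W_U\le NT$, one run of the planner has value at least its mean minus $1$ with probability at least $1/(NT+1)$. Keep the best of $O(NT\log(KT))$ independent runs. With probability at least $1-1/(NT)$, the guarantee then holds in every episode with $\beta+1$ in place of $\beta$.

\end{document}
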